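# Feasible Graph Diffusion Histories in Linear Time via Dominant-History Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Infections, rumors and failures spread over networks, and usually only fragments of their course are recorded. Monte Carlo reconstruction of the missing history calls for a proposal distribution that generates exactly the histories compatible with the records. Zuo, Qiu, Chen and Tong (KDD 2026) construct one for complete snapshots of the SI and SIR models. It costs $O(Tn(n+m))$ per history, for $n$ nodes, $m$ edges and timespan $T$.

We obtain the same guarantee in $O(n+m)$ worst-case time per history, and for arbitrary partial observations. Our method, DOMINO, (i) computes once a history in which every node is infectious whenever it can be, and (ii) resamples the nodes in reverse order of their infection times in that history. We also classify all finite-state diffusion models without reinfection. If a model satisfies a decidable merging condition, as SEIR does, it has an exact-support proposal of cost $O(T(n+m))$. Otherwise, deciding whether a compatible history exists is NP-complete. Finally, under the randomized Exponential Time Hypothesis, no subexponential-time proposal approximates the posterior itself, even for two snapshots. All proofs appear in Appendix A.

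**Keywords:** Graph Diffusion, History Reconstruction, Markov Chain Monte Carlo (MCMC), Complexity Dichotomy

## 1 Introduction

A disease moving through a population, a message being forwarded and a fault cascading through a grid can all be modeled as diffusion on a graph. Explaining such an event requires knowing when each node changed state, but the data typically consist of a few snapshots or scattered tests.

HERMES, due to Zuo, Qiu, Chen and Tong [1], estimates the missing times by Metropolis–Hastings (M–H) sampling. Its main theorem [1, Theorem 4.2] states that its proposal has the same support as the posterior. Three obstacles limit this result.

**(i) Global feasibility checks.** Each of the $O(Tn)$ decisions is checked by a graph search, so a history costs $O(Tn(n+m))$ [1, Proposition 4.3]. The experiments in [1] use a faster variant that does not always ensure feasibility. The later method Battus [3] handles millions of nodes but also gives up the guarantee.

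**(ii) Complete snapshots.** The construction cuts time at moments when every node is observed.

**(iii) Two models.** Only SI and SIR are covered, and SEIR is left to future work.

We address all three with *DOMINant-history Ordering* (DOMINO). Its basis is that, in a suitable node order, one fixed history completes every partial history that can be completed at all. The global check then reduces to inspecting a node's neighbors.

**Main contributions.**

- **Linear time.** For SI and SIR, we give an exact-support proposal that can be sampled and evaluated in $O(n+m)$ time, improving on [1] by a factor of $Tn$. Any set of entries may be observed (Theorem 4.3).
- **Classification of models.** Every finite-state model without reinfection either has such a proposal of cost $O(T(n+m))$ or has an NP-complete feasibility problem. The dividing condition is decidable (Proposition 3.2, Theorems 4.3 and 5.1).
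- **Quantitative guarantee.** For SI/SIR snapshots at bounded spacing, the proposal is pointwise at least $2^{-O(n)}$ times the posterior. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor (Theorem 5.2).

**Table 1: Cost of proposing one history.**

| Method | Models | Observations | Time |
|---|---|---|---|
| DITTO [2] | SI, SIR | one complete snapshot | $O(T(n\log n+m))$ |
| HERMES [1] | SI, SIR | complete snapshots | $O(Tn(n+m))$ |
| DOMINO | SI, SIR | arbitrary entries | $O(n+m)$ |
| DOMINO | all mergeable models | arbitrary entries | $O(T(n+m))$ |

## 2 Problem Definition

All intervals are intervals of integers. Arithmetic operations, including powers, and random draws have unit cost. The diffusion model is fixed, and hidden constants may depend on it.

### 2.1 Preliminaries

**Diffusion on graphs.** Let $(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes and $m$ edges. Node $u$ has neighbor set $\mathcal N_u$ and degree $d_u$. A *history* $\mathbf Y=(y_{t,u})$ assigns a state to each node at each time $t\in[0,T]$, where $T\ge1$. We write $\mathbf y_t$ for the snapshot at time $t$, and $\mathbf Y_u=(y_{0,u},\dots,y_{T,u})$.

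**Diffusion models.** A *model* has a susceptible state $\mathtt S$ and a Markov chain on finitely many other states. The transitions of positive probability in this chain are its *arcs*. Among the other states, the model specifies the *infectious* states, a nonempty set $\mathcal X_{\rm in}$ of *entry* states, and a set $\mathcal X_0\supseteq\mathcal X_{\rm in}$ of *source* states.

The prior on $\mathbf y_0$ has support $(\{\mathtt S\}\cup\mathcal X_0)^{\mathcal V}$. Given the current snapshot, nodes move independently. A susceptible node with $j$ infectious neighbors stays susceptible with probability $(1-\beta^{\mathtt I})^j$, where $0<\beta^{\mathtt I}<1$. Otherwise it draws its state from a fixed distribution with support $\mathcal X_{\rm in}$. All other nodes follow the chain. The law of the history is denoted by $P$.

In the following examples, $\mathtt I$ is the only infectious state.

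- **SIR** has arcs $\mathtt I\to\mathtt I$, $\mathtt I\to\mathtt R$, $\mathtt R\to\mathtt R$, and $\mathcal X_{\rm in}=\mathcal X_0=\{\mathtt I,\mathtt R\}$. A node that is infected, or has just caught the infection, moves to $\mathtt R$ with probability $\beta^{\mathtt R}\in(0,1)$. **SI** omits $\mathtt R$ and has $\beta^{\mathtt R}=0$. These are the models of [1], whose prior has the required support.
- **SEIR** has entry state $\mathtt E$, arcs $\mathtt E\to\mathtt I\to\mathtt R$, and self-loops at these three states.
- **Independent cascade** has entry state $\mathtt I$ and arcs $\mathtt I\to\mathtt R$, $\mathtt R\to\mathtt R$.

**Trajectories.** A *trajectory* $\omega=(\omega_0,\dots,\omega_T)$ equals $\mathtt S$ before its *infection time* $h(\omega)\in[0,T+1]$ and follows arcs after that time. At time $h(\omega)$ it is in $\mathcal X_0$ if $h(\omega)=0$, and in $\mathcal X_{\rm in}$ if $1\le h(\omega)\le T$. The value $T+1$ means no infection. The times at which $\omega$ can infect a neighbor form the set

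$$\mathcal Z(\omega):=\{t\in[1,T]:\omega_{t-1}\text{ is infectious}\}\subseteq[h(\omega)+1,T].\tag{1}$$

Since $\beta^{\mathtt I}<1$, transmission is never forced. Hence $P[\mathbf Y]>0$ if and only if, for every $u$, the sequence $\mathbf Y_u$ is a trajectory and

$$h(\mathbf Y_u)\in\mathcal F_u(\mathbf Y):=\{0,T+1\}\cup\bigcup_{v\in\mathcal N_u}\mathcal Z(\mathbf Y_v).\tag{2}$$

Such a history is *feasible*.

### 2.2 Problem Statement

The *observations* $\mathcal O$ prescribe the values of an arbitrary set of entries $y_{t,u}$. Let $\Omega$ be the set of feasible histories that match them. When $\Omega\neq\emptyset$, it is the support of the posterior $\pi:=P[\,\cdot\mid\mathcal O]$.

**Problem 2.1 (exact-support proposal).** ***Input:*** *a graph, a timespan $T$ and observations $\mathcal O$.* ***Output:*** *a report that $\Omega=\emptyset$, or procedures for sampling and evaluating a distribution $Q$ with $\operatorname{supp}(Q)=\Omega$.*

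Like HERMES, our solution identifies at each decision exactly the options that can still be completed. Any positive probabilities, including learned ones, can be placed on those options.

**Hitting times.** We store an SI/SIR trajectory as its infection and recovery times $(h,r)$, with $0\le h\le r\le T+1$, so that $\mathcal Z=[h+1,\min(r,T)]$. The estimator of [1] averages only these numbers. Expanding them into a full table would cost another $O(Tn)$.

The observations of $u$ amount to two *windows*,

$$h\in[a_u,b_u],\qquad r\in[a'_u,b'_u].\tag{3}$$

Here $a_u-1$ is the last time $u$ is observed in $\mathtt S$, and $a'_u-1$ is the last time it is observed in $\mathtt S$ or $\mathtt I$. Likewise, $b_u$ is the first time it is observed in $\mathtt I$ or $\mathtt R$, and $b'_u$ is the first time it is observed in $\mathtt R$. If there is no such observation, a lower end is $0$ and an upper end is $T+1$. For SI we set $a'_u=b'_u=T+1$. In all cases $b_u\le b'_u$.

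Let $w\le T+2$ be the largest cardinality of a window. For complete snapshots at times $t_1<\dots<t_K=T$, we have $w\le1+\max_k(t_k-t_{k-1})$, where $t_0=0$.

## 3 Dominant Histories via Trajectory Merging

A history $\mathbf Y^*\in\Omega$ is *dominant* if

$$\mathcal Z(\mathbf Y_u)\subseteq\mathcal Z(\mathbf Y^*_u)\qquad\text{for all }\mathbf Y\in\Omega,\ u\in\mathcal V.$$

Sec. 3.1 gives a condition on the model that ensures such a history exists, Sec. 3.2 shows how to recognize the condition, and Sec. 3.3 bounds the cost of finding the history.

### 3.1 Mergeable Models

A trajectory $\sigma$ *explains* $\omega$ if $h(\omega)\in\{0,T+1\}\cup\mathcal Z(\sigma)$. A trajectory is *realizable* if it ends a sequence of trajectories in which the first has infection time $0$ or $T+1$ and each explains the next. Such a sequence is a feasible history on a path.

**Definition 3.1 (mergeability).** A model is *mergeable* if the following holds for every $T$. Whenever trajectories $\omega,\omega'$ are explained by realizable trajectories $\sigma,\sigma'$ respectively, there is a trajectory $\eta$ such that:

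- **(M1)** $\eta_t=\omega_t$ whenever $\omega_t=\omega'_t$;
- **(M2)** $\mathcal Z(\eta)\supseteq\mathcal Z(\omega)\cup\mathcal Z(\omega')$;
- **(M3)** $\sigma$ or $\sigma'$ explains $\eta$.

In SIR, for example, $\eta$ takes the earlier infection time and the later recovery time.

### 3.2 Recognizing Mergeable Models

**Proposition 3.2 (recognition).** *Mergeability is decidable from the states and arcs of a model. It holds whenever both of the following are true:*

- **(G1)** *No walk along arcs leads from an infectious state through a noninfectious state to an infectious state.*
- **(G2)** *Some infectious state $g$ has a self-loop and is the first infectious state on every walk from $\mathcal X_0$ that contains an infectious state.*

Thus SI, SIR and SEIR are mergeable, as are their variants with several latent stages or several noninfectious outcomes. Two other common features can destroy mergeability.

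**Fixed infectious period.** Suppose an infection consists of exactly $\ell\ge1$ infectious steps followed by recovery. Independent cascade is the case $\ell=1$. Take $T=\ell+1$, let $\omega,\omega'$ begin their infections at times $0$ and $1$, and put $\sigma=\sigma'=\omega$. Then (M2) demands $\ell+1$ infectious steps, which is impossible.

**Dormancy.** Take entry state $\mathtt I$ and arcs $\mathtt I\to\mathtt L\to\mathtt I'$, with all self-loops, where $\mathtt I,\mathtt I'$ are infectious and $\mathtt L$ is not. A merge of $(\mathtt I,\mathtt L,\mathtt I',\mathtt I')$ and $(\mathtt I,\mathtt I,\mathtt L,\mathtt I')$ would have to pass from $\mathtt I$ to $\mathtt I'$ without visiting $\mathtt L$.

### 3.3 Complexity Analysis

**Proposition 3.3 (dominant history).** *In a mergeable model, every nonempty $\Omega$ contains a dominant history. One can find it, or report that $\Omega=\emptyset$, in time $O(T(n+m))$. For SI and SIR, time $O(n+m+T+|\mathcal O|)$ suffices.*

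This computation is done once. It does not involve the values of the rates, so it remains valid when they are re-estimated.

## 4 Sweep-Based History Proposal

Fix a dominant history $\mathbf Y^*$. Number the nodes $u_1,\dots,u_n$ in nondecreasing order of $h(\mathbf Y^*_u)$, using a bucket sort. Sec. 4.1 shows that feasibility is local in the reverse of this order, Sec. 4.2 implements the local choices, and Sec. 4.3 states the main theorem.

### 4.1 Reduction to Local Checks

For a history $\mathbf Y$, let $\mathbf Y^{(i)}$ take the trajectories of $u_1,\dots,u_i$ from $\mathbf Y^*$ and all others from $\mathbf Y$.

**Lemma 4.1 (universal completion).** *If $\mathbf Y\in\Omega$, then $\mathbf Y^{(i)}\in\Omega$ for every $i\in[0,n]$.*

The sampler keeps a working history $\mathbf W$ and visits $u_n,\dots,u_1$. When it visits $u_i$, the *mask* is

$$\mathcal M_i(\mathbf W):=\{\mathbf Y_{u_i}:\mathbf Y\in\Omega,\ \mathbf Y_{u_j}=\mathbf W_{u_j}\text{ for all }j>i\}.$$

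A *kernel* $\kappa_i(\cdot\mid\mathbf W)$ is any distribution whose support is this mask.

> **Algorithm 1: DOMINO proposal $Q$**
>
> 1. Set $\mathbf W\leftarrow\mathbf Y^*$.
> 2. For $i=n,\dots,1$, draw $\omega\sim\kappa_i(\cdot\mid\mathbf W)$ and set $\mathbf W_{u_i}\leftarrow\omega$.
> 3. Return $\mathbf W$.

Let $c_v:=|\{x\in\mathcal N_v:h(\mathbf W_v)\in\mathcal Z(\mathbf W_x)\}|$ count the possible infectors of $v$. The times at which $u$ is the only possible infector of some neighbor are

$$\mathcal D_u(\mathbf W):=\{h(\mathbf W_v):v\in\mathcal N_u,\ c_v=1,\ h(\mathbf W_v)\in\mathcal Z(\mathbf W_u)\}.$$

**Lemma 4.2 (local characterization).** *Throughout Algorithm 1, $\mathbf W\in\Omega$. When $u=u_i$ is visited, a trajectory $\omega$ lies in $\mathcal M_i(\mathbf W)$ if and only if it matches the observations of $u$ and*

$$h(\omega)\in\mathcal F_u(\mathbf W),\qquad\mathcal D_u(\mathbf W)\subseteq\mathcal Z(\omega).\tag{4}$$

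### 4.2 Feasibility-Aware Kernels

Write $\mathcal F$ and $\mathcal D$ for the sets $\mathcal F_u(\mathbf W)$ and $\mathcal D_u(\mathbf W)$.

**Trellis kernel for general models.** Form a layered graph with states $\{\mathtt S\}\cup\mathcal X_0$ in layer $0$ and all states in layers $1,\dots,T$. From layer $t-1$ to layer $t$, include $\mathtt S\to\mathtt S$ and the arcs of the model. If $t\in\mathcal F$, also join $\mathtt S$ to each entry state. Delete the states that contradict an observation of $u$. For each $t\in\mathcal D$, delete the noninfectious states of layer $t-1$.

The paths through all layers are exactly the matching trajectories that satisfy (4). A backward pass removes the vertices that cannot reach layer $T$. The kernel then walks forward, choosing among the surviving states in proportion to arbitrary positive weights $q^x_{t,u}$. A graph neural network can supply this table, as in [1].

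**Interval kernel for SI/SIR.** Put $\min\emptyset=\infty$ and $\max\emptyset=0$. By (3) and (4), the mask consists of the pairs $(h,r)$ with

$$h\in\mathcal F\cap[a_u,\min(b_u,\min\mathcal D-1)],\qquad r\in\mathcal R(h):=[\max(h,a'_u,\max\mathcal D),\,b'_u].\tag{5}$$

The set $\mathcal F$ is a union of at most $d_u+2$ intervals. Clip each as in (5) and discard the empty ones. If more than $w$ remain, replace the list by the singletons of its union. Call the resulting list $\mathcal J_1,\dots,\mathcal J_k$.

The kernel draws $j\in[1,k]$, then $h\in\mathcal J_j$, then $r\in\mathcal R(h)$, each uniformly. On the mask,

$$\kappa_i(h,r\mid\mathbf W)=\frac1{k\,|\mathcal R(h)|}\sum_{j:\,h\in\mathcal J_j}\frac1{|\mathcal J_j|}.\tag{6}$$

Learned positive weights on $h$ and $r$ can replace the uniform draws. With precomputed prefix sums, this adds two binary searches per node.

### 4.3 Feasibility Guarantee and Complexity Analysis

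**Theorem 4.3 (feasibility in linear time).** *Consider any mergeable model, graph, timespan and observations with $\Omega\ne\emptyset$. For every choice of kernels, Algorithm 1 satisfies*

$$\operatorname{supp}(Q)=\operatorname{supp}(P\mid\mathcal O).$$

*After the preprocessing of Proposition 3.3, the following worst-case bounds hold.*

**(a)** *With trellis kernels, sampling from $Q$ and evaluating $Q[\mathbf Y]$ for any given $\mathbf Y$ take $O(T(n+m))$ time.*

**(b)** *For SI and SIR with interval kernels, both tasks take $O(n+m)$ time. So does a whole M–H step, provided the unnormalized prior can be evaluated in that time, as the prior of [1] can. Moreover, $Q[\mathbf Y]\ge w^{-3n}$ for every $\mathbf Y\in\Omega$.*

The sweep also turns an unconstrained estimate into a feasible one, a step left open in [3].

**Corollary 4.4 (feasible decoding).** *For SI and SIR with $\Omega\neq\emptyset$, after the same preprocessing, any table of estimated hitting times can be mapped to a history in $\Omega$ in $O(n+m)$ time, by a map that fixes every member of $\Omega$.*

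## 5 Limits of Exact-Support Proposals

This section answers two questions about Theorem 4.3.

- **Q1** (models): Can the mergeability assumption be weakened?
- **Q2** (accuracy): Can equality of supports be strengthened to closeness of distributions?

### 5.1 Necessity of Mergeability

**Theorem 5.1 (hardness for all other models).** *For every model that is not mergeable, deciding whether $\Omega\ne\emptyset$ is NP-complete, with $T$ given in unary. Unless $\mathrm{NP}=\mathrm{RP}$, such a model has no polynomial-time exact-support proposal.*

Assuming $\mathrm{NP}\neq\mathrm{RP}$, every model that admits a polynomial-time exact-support proposal therefore admits one of cost $O(T(n+m))$.

The reduction uses partial observations. For independent cascade, two complete snapshots suffice. Let $s$ be infected and all other nodes susceptible at time $0$. Let $s'\ne s$ be infected and all other nodes recovered at time $n-1$. In a compatible history, tracing infectors back from $s'$ visits nodes infected at times $n-1,n-2,\dots,0$, which form a Hamiltonian path. Conversely, every Hamiltonian path from $s$ to $s'$ gives a compatible history.

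### 5.2 Distance to the Posterior

If $Q\ge\delta\pi$ pointwise, then $s$ steps of M–H with proposal $Q$ leave total variation error at most $(1-\delta)^s$ [14]. Theorem 4.3(b) gives $\delta=w^{-3n}$. For snapshots at bounded spacing, this is $2^{-O(n)}$ regardless of $T$, $m$ and the rates.

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$.

**Theorem 5.2 (optimality of the exponent).** *Assume rETH, and fix the SI or SIR model with any rates. Consider the instances with $T=3$, complete snapshots at times $1$ and $3$, and $\Omega\ne\emptyset$. There is $c>0$ such that no sampler running in time $O(2^{cn})$ has, on every such instance, an output law $Q$ satisfying $Q\ge2^{-cn}\pi$ or $\|Q-\pi\|_{\rm TV}\le1/4$.*

On these instances $w\le2$, so DOMINO achieves $Q\ge8^{-n}\pi$ in linear time.

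## 6 Related Work

**History reconstruction.** DITTO [2] introduced the hitting-time estimator with a learned M–H proposal, and proved that approximating the probability of a snapshot is NP-hard. Theorem 5.2 is in the same spirit, but concerns sampling, holds at all fixed rates, and gives an exponential bound. HERMES [1] is the closest work. The multi-snapshot support requirement and the masking of infeasible choices come from it. DOMINO is a different distribution with the same support. Battus [3] performs mean-field smoothing in $O(T(n+m))$ time. Its fixed-rate version reports that 7.50% of decoded SI infections and 8.77% of decoded SIR infections have no possible infector.

**Conditioned epidemics.** Black [4] simulates epidemics that match observed event counts exactly. Resampling one individual's trajectory at a time is an established technique, used by Fintzi et al. [5] and Touloupou et al. [6], and our trellis is the usual forward–backward construction. Kendall and Connor [7] use a latest feasible epidemic for perfect simulation in a homogeneously mixing population. What we add is a starting history and an order for which a single pass of individual updates reaches every compatible history on any graph.

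**Constraint satisfaction.** Backtrack-free orders go back to Freuder [8], and backtrack-free sampling distributions are studied by Gogate and Dechter [9]. The principle that closure under merging yields a greatest solution is familiar from Horn formulas and from the max-closed constraints of Jeavons and Cooper [10]. Our dichotomy follows the pattern of Schaefer [11], in which a failure of closure supplies a hardness gadget.

## 7 Conclusion & Discussion

A reverse sweep from a dominant history lowers the cost of an exact-support SI/SIR proposal from $O(Tn(n+m))$ to $O(n+m)$. The sweep handles partial observations, and it applies to every model of Sec. 2.1 whose feasibility problem is not NP-complete.

Several limitations remain. The results are theoretical, and we have not measured acceptance rates or reconstruction quality. Fast proposals do not imply fast mixing, which Theorem 5.2 excludes in the worst case under rETH. The classification does not cover reinfection, and more models may be tractable if only complete snapshots are allowed.

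## A Theoretical Proofs

### A.1 Proof of Proposition 3.2

**Part I (sufficient condition).** If one of $\omega,\omega'$ is never infectious, let $\eta$ be the other. Otherwise, by (G1), their infectious times are intervals $[s,e]$ and $[s',e']$. By symmetry assume $s\le s'$. If $e\ge e'$, take $\eta=\omega$.

If $e<e'$, let $\eta$ equal $\omega$ on $[0,s]$, equal $g$ on $[s,s']$, and equal $\omega'$ on $[s',T]$. By (G2), $\omega_s=\omega'_{s'}=g$ and $\eta$ is a trajectory. It is infectious throughout $[s,e']$, which gives (M2). It has $h(\eta)=h(\omega)$, which gives (M3).

Condition (M1) is clear for $t\le s$ and for $t\ge s'$. For $s<t<s'$, the state $\omega_t$ is reachable from $g$, whereas $\omega'_t$ is either $\mathtt S$ or a noninfectious state from which $g$ is reachable. By (G1) these states differ, so (M1) imposes nothing at $t$.

**Part II (decidability).** Let $\Gamma_0$ be the set of integers $j+1$ such that a walk with $j\geq 0$ arcs leads from $\mathcal X_0$ to an infectious state. Define $\Gamma$ in the same way from $\mathcal X_{\rm in}$. Every state of the chain has an outgoing arc, so walks can always be extended to time $T$. Hence $\sigma$ is realizable exactly when $h(\sigma)\in\{0,T+1\}$, or $h(\sigma)$ is one element of $\Gamma_0$ plus zero or more elements of $\Gamma$. In unary, these sums form the regular language $\Gamma_0\Gamma^*$.

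Read a tuple of trajectories as one word over tuples of states. Being a trajectory, being realizable, explaining, and (M1)–(M3) are then recognized by finite automata that can be built from the model. Mergeability says that a regular language of quadruples $(\omega,\omega',\sigma,\sigma')$ is contained in the projection of a regular language of quintuples. Projections preserve regularity, and inclusion of regular languages is decidable. ∎

### A.2 Proof of Proposition 3.3

**Part I (existence).** Define sets $\mathcal B_u$ of trajectories as follows. A trajectory $\omega$ belongs to $\mathcal B_u$ exactly when it matches the observations of $u$ and one of the following holds:

- $h(\omega)\in\{0,T+1\}$;
- $h(\omega)\in\mathcal Z(\sigma)$ for some $v\in\mathcal N_u$ and $\sigma\in\mathcal B_v$.

In the second case $h(\sigma)<h(\omega)$ by (1), so this is a valid recursion on infection time. Induction on infection time shows that every member of $\mathcal B_u$ is realizable. By (2), it also shows that $\mathbf Y_u\in\mathcal B_u$ for all $\mathbf Y\in\Omega$. In particular, $\Omega=\emptyset$ if some $\mathcal B_u$ is empty.

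Suppose that none is empty, and put $\mathcal U_u:=\bigcup_{\omega\in\mathcal B_u}\mathcal Z(\omega)$. Take $\omega,\omega'\in\mathcal B_u$. Each is explained by the all-$\mathtt S$ trajectory or by a member of some $\mathcal B_v$ with $v\in\mathcal N_u$. Apply Definition 3.1 with these explainers. The resulting $\eta$ matches the observations of $u$ by (M1), so it lies in $\mathcal B_u$ by (M3).

By (M2), repeated merging yields $\mathbf Y^*_u\in\mathcal B_u$ with $\mathcal Z(\mathbf Y^*_u)=\mathcal U_u$. For any such choices,

$$h(\mathbf Y^*_u)\in\{0,T+1\}\cup\bigcup_{v\in\mathcal N_u}\mathcal U_v=\mathcal F_u(\mathbf Y^*).$$

Thus $\mathbf Y^*\in\Omega$. It is dominant because $\mathbf Y_u\in\mathcal B_u$ for every $\mathbf Y\in\Omega$.

**Part II (general algorithm).** Let $\mathcal L_{t,u}$ be the set of states other than $\mathtt S$ that start a walk over times $[t,T]$ matching the observations of $u$ at those times. Backward passes compute all these sets in $O(Tn)$ time.

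Put $\mathcal A_{t,u}:=\{\omega_t:\omega\in\mathcal B_u\}\setminus\{\mathtt S\}$. Then $\mathcal A_{0,u}=\mathcal X_0\cap\mathcal L_{0,u}$. For $t\ge1$, we have $t\in\mathcal U_v$ exactly when $\mathcal A_{t-1,v}$ contains an infectious state. Furthermore, $x\in\mathcal A_{t,u}$ exactly when $x\in\mathcal L_{t,u}$ and one of the following holds:

- an arc leads from $\mathcal A_{t-1,u}$ to $x$;
- $x\in\mathcal X_{\rm in}$, some neighbor $v$ has $t\in\mathcal U_v$, and all observations of $u$ before time $t$ equal $\mathtt S$.

Necessity follows by distinguishing $h(\omega)<t$ from $h(\omega)=t$. For sufficiency, join the indicated prefix to a walk witnessing $x\in\mathcal L_{t,u}$. The result matches the observations and has an infection time allowed in $\mathcal B_u$.

One forward pass therefore computes all $\mathcal U_u$, at cost $O(n+m)$ per time step. Now build the trellis of Sec. 4.2 with $\mathcal F=\{0,T+1\}\cup\bigcup_{v\in\mathcal N_u}\mathcal U_v$ and $\mathcal D=\mathcal U_u$. Its paths are the members of $\mathcal B_u$ with $\mathcal Z=\mathcal U_u$. By Part I, if some node has no path then $\Omega=\emptyset$, and otherwise any choice of paths is dominant. The total time is $O(T(n+m))$.

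**Part III (SI and SIR).** Compute the windows in $O(n+|\mathcal O|)$ time, and report $\Omega=\emptyset$ if one is empty. When $\mathcal B_u\ne\emptyset$, let $h^*_u$ be its least infection time. Since $b_u\le b'_u$, the pair $(h^*_u,b'_u)$ lies in $\mathcal B_u$, and its set $\mathcal Z$ equals $\mathcal U_u$. Hence $h^*_u$ is the least of the following *candidates*, and $\mathcal B_u=\emptyset$ exactly when there are none:

- $0$, if $a_u=0$;
- $T+1$, if $b_u=T+1$;
- $\max(a_u,h^*_v+1)$ for a neighbor $v$ with $\mathcal B_v\ne\emptyset$, if this number is at most $\min(b_u,b'_v,T)$.

Use a bucket queue [12], initially holding the candidates of the first two kinds. Scan buckets $0,\dots,T+1$. When a node is first removed from a bucket, fix its time and insert the candidates it generates for its neighbors.

Every candidate generated by $v$ exceeds $h^*_v$. By induction on $t$, the nodes fixed at bucket $t$ are therefore exactly those with $h^*_u=t$. There are $O(n+m)$ insertions and $T+2$ buckets. ∎

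### A.3 Proof of Lemma 4.1

Every trajectory of $\mathbf Y^{(i)}$ matches the observations, so we only need to check (2) at each node $u_j$.

*Case 1: $j>i$.* By dominance, $\mathcal Z(\mathbf Y^{(i)}_v)\supseteq\mathcal Z(\mathbf Y_v)$ for every $v$. The infection time of $u_j$ is the same as in $\mathbf Y$, so (2) still holds.

*Case 2: $j\le i$.* Let $t=h(\mathbf Y^*_{u_j})$. There is nothing to check if $t\in\{0,T+1\}$. Otherwise $t\in\mathcal Z(\mathbf Y^*_v)$ for some neighbor $v$. By (1), $h(\mathbf Y^*_v)<t$, so $v$ precedes $u_j$ in the numbering. Hence $\mathbf Y^{(i)}_v=\mathbf Y^*_v$, and (2) holds. ∎

### A.4 Proof of Lemma 4.2

Initially $\mathbf W=\mathbf Y^*\in\Omega$. Suppose that $\mathbf W\in\Omega$ when $u=u_i$ is visited. Let $\mathbf W'$ be $\mathbf W$ with $\mathbf W_u$ replaced by $\omega$.

**Part I: $\omega\in\mathcal M_i(\mathbf W)$ if and only if $\mathbf W'\in\Omega$.** If $\mathbf W'\in\Omega$, it witnesses membership in the mask. Conversely, let $\mathbf Y\in\Omega$ be a witness. The nodes $u_1,\dots,u_{i-1}$ still have their trajectories from $\mathbf Y^*$, so $\mathbf W'=\mathbf Y^{(i-1)}$. This lies in $\Omega$ by Lemma 4.1.

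In particular, the mask contains $\mathbf W_u$, and the update keeps the working history in $\Omega$.

**Part II: $\mathbf W'\in\Omega$ if and only if $\omega$ matches the observations and satisfies (4).** The replacement affects (2) only at $u$ and its neighbors. At $u$ it reads $h(\omega)\in\mathcal F_u(\mathbf W)$, because $\mathcal F_u$ does not depend on the trajectory of $u$.

At a neighbor $v$, condition (2) remains true if $h(\mathbf W_v)\in\{0,T+1\}$ or if $v$ has a possible infector other than $u$. Since $\mathbf W$ is feasible, the remaining neighbors are exactly those with $c_v=1$ and $h(\mathbf W_v)\in\mathcal Z(\mathbf W_u)$. For them, (2) reads $h(\mathbf W_v)\in\mathcal Z(\omega)$. Together these conditions say $\mathcal D_u(\mathbf W)\subseteq\mathcal Z(\omega)$. ∎

### A.5 Proof of Theorem 4.3

**Part I (support).** A dominant history exists by Proposition 3.3, and the output lies in $\Omega$ by Lemma 4.2. Conversely, let $\mathbf Y\in\Omega$. Each node is updated once, so the output is $\mathbf Y$ exactly when every visit to $u_i$ selects $\mathbf Y_{u_i}$. Just before that visit the working history is $\mathbf Y^{(i)}$. Therefore

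$$Q[\mathbf Y]=\prod_{i=1}^n\kappa_i(\mathbf Y_{u_i}\mid\mathbf Y^{(i)}).\tag{7}$$

Each factor is positive, because $\mathbf Y$ itself witnesses membership in the mask. Thus $\operatorname{supp}(Q)=\Omega$.

To evaluate $Q$ at an arbitrary history, run the sweep with its choices prescribed. Return $0$ at the first choice outside a mask, and return (7) otherwise.

**Part II (cost in general).** Store each infection time along with its trajectory. A test $t\in\mathcal Z(\mathbf W_v)$ takes constant time in either representation. Hence the counts $c_v$ can be initialized in $O(n+m)$ time, and $\mathcal D_u$ can be listed in $O(1+d_u)$ time. Updating $u$ changes only its own count and those of its neighbors, which also costs $O(1+d_u)$.

Computing $\mathcal F_u$ as a bit vector costs $O(T(1+d_u))$. Building, pruning and traversing the trellis costs $O(T)$. Summing over $u$ proves (a).

**Part III (cost for SI/SIR).** We first check that the interval kernel is well defined. The current trajectory of $u$ lies in the mask, so $k\ge1$ and $\max\mathcal D\le b'_u$. Also $a'_u\le b'_u$, and each listed $h$ satisfies $h\le b_u\le b'_u$. Thus $\mathcal R(h)\ne\emptyset$, and the support of (6) is exactly (5).

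Building the list costs $O(1+d_u)$. If it has more than $w$ intervals, a difference array on $[a_u,b_u]$ finds their union in time $O(1+d_u+w)$. This is $O(1+d_u)$, since $w<d_u+2$ in that case. Sampling and evaluating (6) obey the same bound, so the sweep costs $O(n+m)$.

Each of $k$, $|\mathcal J_j|$ and $|\mathcal R(h)|$ is at most $w$. Every factor of (7) is therefore at least $w^{-3}$.

An M–H step also needs $P[\mathbf Y]$ up to a constant. Put $q=1-\beta^{\mathtt I}$. For a feasible history with hitting times $(h_u,r_u)$ and counts $c_u$, let

$$e_u=\sum_{v\in\mathcal N_u}\big|\mathcal Z(\mathbf Y_v)\cap[1,h_u-1]\big|,\qquad\ell_u=\big|[h_u,r_u-1]\cap[1,T]\big|.$$

These count the exposures that $u$ escapes and its transitions that end in $\mathtt I$. Multiplying the transition probabilities, with $0^0=1$, gives

$$P[\mathbf Y]=P[\mathbf y_0]\prod_{u}q^{e_u}(1-q^{c_u})^{\mathbb I[1\le h_u\le T]}(1-\beta^{\mathtt R})^{\ell_u}(\beta^{\mathtt R})^{\mathbb I[1\le r_u\le T]}.$$

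All the sets involved are intervals, so this product costs $O(n+m)$. This proves (b). ∎

### A.6 Proof of Corollary 4.4

Run the sweep deterministically. At each node, choose the $h$ allowed by (5) that is nearest to the estimated infection time. Then choose the $r\in\mathcal R(h)$ nearest to the estimated recovery time. Break ties downward. One scan of the intervals suffices, so the total cost is $O(n+m)$.

The output lies in $\Omega$ by Lemma 4.2. If the input already lies in $\Omega$, then by induction each of its trajectories lies in the corresponding mask and is selected. ∎

### A.7 Proof of Theorem 5.1

Membership in NP follows from (2). We reduce from monotone SAT, in which each clause has only positive or only negative literals. This problem is NP-hard: in any CNF formula, replace each literal $\neg x$ by a new variable $x'$, and then add the clauses $(x\vee x')$ and $(\neg x\vee\neg x')$.

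**Part I (two incompatible times).** Fix $T,\omega,\omega',\sigma,\sigma'$ violating Definition 3.1. These depend only on the model. Call a set of times *attainable* if it is contained in $\mathcal Z(\eta)$ for some trajectory $\eta$ satisfying (M1) and (M3).

The sets $\mathcal Z(\omega)$ and $\mathcal Z(\omega')$ are attainable, but their union is not. Let $\mathcal C$ be an inclusion-minimal unattainable subset of the union. The empty set and all singletons of the union are attainable, so $\mathcal C$ contains distinct times $t_+$ and $t_-$. By minimality, there are trajectories $\eta_+,\eta_-$ satisfying (M1) and (M3) with

$$\mathcal Z(\eta_+)\supseteq\mathcal C\setminus\{t_-\},\qquad\mathcal Z(\eta_-)\supseteq\mathcal C\setminus\{t_+\}.$$

**Part II (construction).** For $t\in\mathcal C$, a *$t$-probe* is a node observed at all times to follow a fixed trajectory with infection time $t$. By (2), it requires a neighbor whose set $\mathcal Z$ contains $t$.

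For each variable $x$, create a node $u_x$. Observe it in state $\omega_t$ at exactly those times where $\omega_t=\omega'_t$. Attach to it:

- the last node of a fully observed path carrying a sequence that realizes $\sigma$;
- the last node of another such path for $\sigma'$;
- one leaf $t$-probe for each $t\in\mathcal C\setminus\{t_+,t_-\}$.

For each positive clause, add a $t_+$-probe adjacent to the nodes of its variables. For each negative clause, add a $t_-$-probe in the same way. The instance has size linear in the formula.

**Part III (satisfiable implies $\Omega\ne\emptyset$).** Give $u_x$ the trajectory $\eta_+$ if $x$ is true and $\eta_-$ otherwise. It matches its observations by (M1) and satisfies (2) by (M3). The path nodes satisfy (2) by construction. Every leaf probe has the neighbor it requires. So does every clause probe, because the clause is satisfied.

**Part IV ($\Omega\ne\emptyset$ implies satisfiable).** Let $\mathbf Y\in\Omega$ and $\eta=\mathbf Y_{u_x}$. The leaf probes force $\mathcal Z(\eta)\supseteq\mathcal C\setminus\{t_+,t_-\}$.

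Suppose that $\mathcal Z(\eta)$ also contains both $t_+$ and $t_-$. Then $h(\eta)<\min\mathcal C$ by (1). Again by (1), no probe has $h(\eta)$ in its set $\mathcal Z$. Condition (2) at $u_x$ therefore implies (M3), and the observations imply (M1). This makes $\mathcal C$ attainable, a contradiction.

Now set $x$ true exactly when $t_+\in\mathcal Z(\mathbf Y_{u_x})$. The probe of a positive clause forces one of its variables to be true. The probe of a negative clause forces $t_-\in\mathcal Z(\mathbf Y_{u_x})$ for one of its variables, and that variable is false by the preceding paragraph.

**Conclusion.** The problem is NP-complete. Given a polynomial-time exact-support proposal, one could run it within its time bound and accept exactly when the output lies in $\Omega$. This would put the problem in RP. ∎

### A.8 Proof of Theorem 5.2

We use a standard consequence of the sparsification lemma [13] and the linear-size reduction from 3-SAT to vertex cover. Under rETH, there is $c_0>0$ such that no bounded-error algorithm finds a minimum vertex cover of every graph with $N$ vertices and $M$ edges in time $O(2^{c_0(N+M)})$.

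**Part I (construction).** Let $H$ be such a graph. Put $\beta=\beta^{\mathtt I}$, $q=1-\beta$ and $\rho=1-\beta^{\mathtt R}$. Fix an integer $k$ with $q^k\le1/2$, and let $D=k(N+M)+1$. The diffusion graph consists of:

- a *vertex node* for each vertex of $H$;
- an *edge node* for each edge of $H$, adjacent to the nodes of its two endpoints;
- one *source* and $D$ *extra nodes*, each adjacent to all vertex nodes.

Thus $n=(k+1)(N+M)+2$. At time $1$, the source is infected and all other nodes are susceptible. At time $3$, the extra nodes are susceptible and all other nodes are infected. The first snapshot has positive probability, as the choice $\mathbf y_0=\mathbf y_1$ shows.

**Part II (posterior).** At time $2$, the source is infected, the edge nodes and extra nodes are susceptible, and no node has recovered. So $\mathbf y_2$ is determined by the set $\mathcal C$ of infected vertex nodes. By the Markov property, its posterior probability is proportional to $P[\mathbf y_2\mid\mathbf y_1]\,P[\mathbf y_3\mid\mathbf y_2]$. The nodes contribute the following factors.

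| Node | Factor |
|---|---|
| source | $\rho^2$ |
| vertex node in $\mathcal C$ | $\beta\rho^2$ |
| vertex node outside $\mathcal C$ | $q\beta\rho$ |
| edge node with $0$, $1$, $2$ endpoints in $\mathcal C$ | $0$, $\ \beta\rho$, $\ (1+q)\beta\rho$ |
| extra node | $q^{\lvert\mathcal C\rvert}$ |

Hence $\Omega\neq\emptyset$, and the posterior of $\mathcal C$ is supported on the vertex covers of $H$, with weights

$$\mu^{|\mathcal C|}(1+q)^{e(\mathcal C)},\qquad\mu:=\rho q^{D-1}\le2^{-(N+M)},$$

where $e(\mathcal C)$ counts the edges inside $\mathcal C$.

Let $s$ be the minimum size of a cover. A minimum cover has weight at least $\mu^s$. All larger covers together have weight at most $2^N2^M\mu^{s+1}\le\mu^s$. So $\mathcal C$ is a minimum cover with posterior probability at least $1/2$.

**Part III (contradiction).** Under either guarantee in the theorem, a draw from $Q$ yields a minimum cover with probability at least $2^{-cn}/4$. Take $\lceil8\cdot2^{cn}\rceil$ independent draws and keep the smallest valid cover. This succeeds with probability at least $1-e^{-2}$ and takes time $2^{2cn}\operatorname{poly}(n)$. Any $c<c_0/(2(k+1))$ now contradicts rETH. ∎
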